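# Four Criteria Give Superquadratically Many Parametric Global Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karger showed that an $n$-vertex graph with $k$ nonnegative cost criteria has $O(n^{k+1})$ parametric minimum cuts. For $k\le 4$ his examples have only $O(n^2)$ such cuts, the same order as a single cycle. We construct series-parallel graphs with four nonnegative criteria and $\Omega(n^{2.22})$ parametric minimum cuts. Costs have $O(n)$ bits, and tied cuts are counted separately, as in Karger's bound. The construction rests on three edge permutations whose interleavings produce $\Omega(n^{1.22})$ distinct cuts.

We also prove three shorter lower bounds. Three *signed* criteria can give $\Omega(n^3)$ minimum cuts when combined edge costs are allowed to vanish. Karger's $O(kn^3)$ bound for polynomial costs of degree $2\le k\le n$ is attained by near-minimum cuts. Finally, his $\tilde O(n\sqrt m)$ routine for evaluating the interleavings of two permutations is optimal, up to logarithmic factors, among routines that only add costs.

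**Keywords:** Minimum cuts, Parametric optimization, Lower bounds, Series-parallel graphs

## 1. INTRODUCTION

Karger [Kar16] used the Contraction Algorithm to count *parametric* minimum cuts, following work of Aissi et al. [AMMQ15]. Each edge of a graph carries $k$ nonnegative criteria $c_i(e)$, and nonnegative multipliers $\mu_i$ give it the cost $\sum\mu_ic_i(e)$. Following Karger, we call a cut *minimish* if it is a minimum cut for some $\mu$ at which the positive-cost edges connect the graph. He proved that there are $O(n^{k+1})$ minimish cuts and gave examples with $\Omega(n^{k/2})$.

With one criterion the maximum is $\binom n2$ [DKL76]. Karger found an example with five criteria and $\Omega(n^3)$ minimish cuts. For two, three or four criteria, he observed that nothing was known beyond the $k\binom n2$ obtained by superimposing $k$ cycles [Kar16, Section 3]. This left open whether a few extra criteria can gain more than a constant factor.

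We know of no later published improvement to his lower bounds. Beideman, Chandrasekaran and Xu [BCX20] obtain $\Omega(n^k)$ for the larger class of Pareto-optimal cuts, and list $\Omega(n^{k/2})$ for minimish cuts. Recent work on multicriteria cuts [CXZ26] still quotes Karger's upper bound.

### 1.1 Results

Four criteria gain a polynomial factor.

**THEOREM 1.1.** *There are series-parallel graphs with at most $n$ vertices and four nonnegative integer criteria of $O(n)$ bits that have $\Omega(n^{2.22})$ minimish cuts.*

Karger's $O(n^5)$ bound therefore cannot be lowered to $\tilde O(n^2)$. Nor can the $\tilde O(n^2)$ time for listing single-criterion minimum cuts [KS96] be matched by an algorithm that lists four-criterion cuts one at a time.

Many of these cuts tie, as they do on a cycle. The underlying three-criterion example has no ties.

**THEOREM 1.2.** *For every $\rho>1$ there are series-parallel graphs with at most $n$ vertices and three nonnegative criteria that have $\Omega(n^{1.22})$ cuts with the following property. For some $\mu>0$, every other cut costs more than $\rho$ times as much.*

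So the minimum cut value, as a function of three multipliers, can have superlinearly many linear pieces. Approximation does not help: a list that contains a $\rho$-approximate cut for every $\mu$ must contain all of these cuts.

The same example gives $\Omega(n^{k/2+0.22})$ minimish cuts for each fixed even $k\ge4$, and it extends to multiway and near-minimum cuts (Section 4). Simpler constructions give the bounds for signed criteria (Section 4), polynomial costs (Section 5) and the number of additions (Section 6).

### 1.2 Method

Karger's upper bound fixes one permutation of the edges per criterion and counts the cuts obtained by contracting a prefix of each. Two permutations give at most $n-1$ cuts. We design three that give many more. Geometric costs make all of these cuts minimish, and a path carrying a fourth criterion multiplies their number by $n$. These last two devices come from Karger's own lower bound.

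The new part is the design of the permutations. We repeatedly join two copies of the current graph, alternately in series and in parallel, and shuffle their permutations together. A choice of prefixes is summarized by a three-edge minor. Tracking eight such minors shows that the number of cuts grows at a rate of at least $5.44$ per quadrupling of the graph.

Recursion on perturbed copies is a familiar source of parametric lower bounds, for example for shortest paths [Car83] and for spanning trees of series-parallel graphs [Epp21]. Our underlying graph is the diamond graph used in metric embedding [NR03], and our permutations are variants of van der Corput's digit-reversal order.

## 2. THREE PERMUTATIONS WITH MANY CUTS

A *network* is a multigraph with distinct terminals $s,t$, whose edges are divided into *colors*, with a linear order on each color. A *selection* picks one edge of each color. To form its *minor*, we contract every edge that precedes the selected edge of its color and delete every edge that follows it. Only the selected edges remain.

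A selection is *tight* if its minor has exactly two vertices, $s$ and $t$, and every selected edge joins them. In that case the contracted prefixes have two components, and so define a cut separating $s$ from $t$. The Contraction Algorithm returns this cut on any interleaving that starts with those prefixes. Each selected edge is the first edge of its color to cross the cut. Hence **distinct tight selections define distinct cuts**.

**THEOREM 2.1.** *Let $\ell\ge3$ and $N=4^\ell$. There is a series-parallel network with three colors, $N$ edges of each color and at most $N$ vertices that has at least $5.44^{\ell-3}=\Omega(N^{1.22})$ tight selections.*

### 2.1 Doubling

Call the colors $x,y,z$. A *doubling* of a network $H$ takes two copies $A$ and $B$ of $H$ and composes them in series or in parallel. One color $w$ is the *leader*, and we call the other two $u$ and $v$. The new orders come from the old ones by replacing each edge $e$ with its two copies:

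- in color $w$, the edge $e$ becomes $e^A,e^B$;
- in colors $u$ and $v$, the edge $e$ becomes $e^B,e^A$.

Let $H_0$ consist of three parallel edges from $s$ to $t$, one of each color. A *round* is a series doubling with leader $x$, followed by a parallel doubling with leader $y$. Let $H_\ell$ be the result of $\ell$ rounds.

The network $H_\ell$ has $4^\ell$ edges of each color. Its vertex count satisfies $n_0=2$ and $n_{\ell+1}=4n_\ell-4$, so $n_\ell\le4^\ell$ for $\ell\ge1$.

### 2.2 Proof Outline

Tight selections of a doubling can come from selections of $H$ that are not tight, so we track a larger family.

We describe a two-terminal graph by a formula in its edge colors, using $+$ for parallel composition and juxtaposition for series composition. The order of series factors is ignored. With one edge of each color there are eight *shapes*:

$$x+y+z,\qquad xyz,\qquad x(y+z),\ \ y(x+z),\ \ z(x+y),\qquad x+yz,\ \ y+xz,\ \ z+xy.$$

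A selection has shape $F$ if its minor is a graph described by $F$, with no extra vertices. The tight selections are those of shape $x+y+z$. We discard selections that have none of these shapes.

We also write $\mathbf 1$ for the edgeless graph with the single vertex $s=t$, and $\mathbf 0$ for the edgeless graph with just the two vertices $s\ne t$. Composing a graph with $\mathbf 1$ in series, or with $\mathbf 0$ in parallel, leaves it unchanged.

A selection of a doubling is specified by a selection of $H$, its *parent*, together with the set $I$ of colors whose selected edge is taken from $A$. Each parent thus has eight children, and different parents have different children.

**LEMMA 2.2.** *Suppose the parent has minor $F$. The minor of child $I$ is the composition, in series or in parallel according to the doubling, of the following two graphs.*

- *$F_A$ is obtained from $F$ by removing the colors outside $I$: the leader is contracted and the other colors are deleted.*
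- *$F_B$ is obtained from $F$ by removing the colors in $I$: the leader is deleted and the other colors are contracted.*

PROOF. Let $e$ be the parent's selected edge of color $i$. Both copies of an edge preceding $e$ are contracted in the child's minor, and both copies of an edge following $e$ are deleted. Doing this for all colors reduces each of $A$ and $B$ to $F$.

It remains to treat the unselected copy of $e$. If $i\notin I$, this copy is $e^A$, and it precedes the selected edge exactly when $i=w$. If $i\in I$, it is $e^B$, and it precedes the selected edge exactly when $i\ne w$. $\square$

The lemma yields linear recurrences for the number of selections of each shape. We derive them and then bound their growth.

### 2.3 A Special Case

Take a tight parent, $F=w+u+v$, and a series doubling.

- If $I=\emptyset$, then $F_A=\mathbf 1$ and $F_B=F$, so the child is tight.
- If $I=\{w,u,v\}$, then $F_A=F$ and $F_B=\mathbf 1$, so the child is tight.
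- If $I=\{w\}$, then $F_A=w$ and $F_B=u+v$, so the child has shape $w(u+v)$.

The first two children are the parent's cut, taken in one copy or the other. They only keep pace with the size of the graph. The third child is not tight, but it has tight descendants. Children of this kind are the source of the superlinear growth.

### 2.4 The General Case

The table lists the pairs $(F_A,F_B)$ that we use. Each entry is a direct application of Lemma 2.2 and holds for every order of the series factors. Exchanging $u$ and $v$ in the fourth and sixth rows gives the remaining two shapes.

| $F$ | $I=\emptyset$ | $I=\{w,u,v\}$ | other sets $I$ |
|---|---|---|---|
| $w+u+v$ | $(\mathbf 1,F)$ | $(F,\mathbf 1)$ | $\{w\}$: $(w,\ u+v)$ |
| $wuv$ | unused | $(F,\mathbf 0)$ | $\{u,v\}$: $(uv,\ w)$ |
| $w(u+v)$ | $(\mathbf 0,F)$ | $(F,\mathbf 0)$ | $\{u,v\}$: $(u+v,\ w)$ |
| $u(w+v)$ | $(\mathbf 0,F)$ | $(F,\mathbf 1)$ | $\{u\}$: $(u,\ w+v)$; $\ \{u,w\}$: $(uw,\ v)$ |
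| $w+uv$ | unused | $(F,\mathbf 1)$ | unused |
| $u+wv$ | $(\mathbf 0,F)$ | $(F,\mathbf 1)$ | $\{v\}$: $(v,\ u+w)$; $\ \{v,w\}$: $(wv,\ u)$ |

A pair containing $\mathbf 1$ gives a child of shape $F$ in a series doubling. A pair containing $\mathbf 0$ gives a child of shape $F$ in a parallel doubling. A pair in the last column gives shape $F_AF_B$ in series and shape $F_A+F_B$ in parallel.

Let $o$ count the tight selections and $a$ those of shape $xyz$. For a color $i$, with $j$ and $h$ the other two colors, let $p_i$ count shape $i(j+h)$ and let $q_i$ count shape $i+jh$. Primes denote counts after a doubling. Collecting the table's entries by the shape of the child proves the next lemma.

**LEMMA 2.3.** *A series doubling with leader $w$ satisfies*

$$o'\ge2o,\qquad a'\ge a+p_u+p_v+q_u+q_v,$$
$$p_w'\ge p_w+o,\qquad p_u'\ge2p_u+q_v,\qquad q_w'\ge q_w,\qquad q_u'\ge q_u.$$

*A parallel doubling with leader $w$ satisfies*

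$$o'\ge o+p_w+p_u+p_v+q_u+q_v,\qquad a'\ge a,$$
$$p_w'\ge2p_w,\qquad p_u'\ge p_u,\qquad q_w'\ge a,\qquad q_u'\ge2q_u+p_v.$$

*All of these inequalities also hold with $u$ and $v$ exchanged.*

### 2.5 Bounding the Growth Rate

PROOF OF THEOREM 2.1. List the counts in the order $(o,a,p_x,p_y,p_z,q_x,q_y,q_z)$. Let $R$ be the linear map given by the right-hand sides in Lemma 2.3 over one round. Its entries are nonnegative, so the count vector of $H_\ell$ is coordinatewise at least $R^\ell(1,0,\dots,0)$. The first three iterates are

$$(3,0,1,0,0,0,0,1),\qquad(12,1,4,2,0,0,1,6),\qquad(57,10,16,20,1,1,10,28).$$

Now apply one round to the following test vector $b$.

| | $o$ | $a$ | $p_x$ | $p_y$ | $p_z$ | $q_x$ | $q_y$ | $q_z$ |
|---|---|---|---|---|---|---|---|---|
| $b$ | 445 | 118 | 100 | 218 | 34 | 54 | 118 | 158 |
| after series, leader $x$ | 890 | 646 | 545 | 594 | 186 | 54 | 118 | 158 |
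| after parallel, leader $y$ | 2427 | 646 | 545 | 1188 | 186 | 294 | 646 | 861 |
| $\lceil5.44\,b\rceil$ | 2421 | 642 | 544 | 1186 | 185 | 294 | 642 | 860 |

The last two rows show that $Rb\ge5.44\,b$. The third iterate is at least $b/445$, so the count vector of $H_\ell$ is at least $5.44^{\ell-3}\,b/445$. Its first coordinate is therefore at least $5.44^{\ell-3}$. Finally, $4^{1.22}<5.43$. $\square$

## 3. FROM PERMUTATIONS TO COSTS

**LEMMA 3.1.** *Take a network with $k$ colors and at most $N$ edges per color, and an integer $M\ge2$. Give the $j$th edge of color $i$ the value $M^{2(N-j)}$ in criterion $i$ and zero in the other criteria. For every tight selection there is a $\mu>0$ at which its cut costs at most $2k/M$ and every other cut costs at least $M$.*

PROOF. Let $j_i$ be the position of the selected edge of color $i$, and set $\mu_i=M^{2(j_i-N)-1}$. The $j$th edge of color $i$ then costs $M^{2(j_i-j)-1}$.

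Only edges with $j\ge j_i$ cross the selection's cut. Their total cost is at most $kM^{-1}/(1-M^{-2})\le2k/M$. Edges with $j<j_i$ cost at least $M$, and they connect each side of that cut. Any other cut splits one of the two sides, so it contains such an edge. $\square$

PROOF OF THEOREM 1.2. Apply Lemma 3.1 to $H_\ell$, with $4^\ell\le n<4^{\ell+1}$ and $M^2>6\rho$. $\square$

Next we add the path. We state the step for $r$-way cuts, that is, partitions into $r$ nonempty parts. Ordinary cuts are the case $r=2$.

**LEMMA 3.2.** *Let $H$ have nonnegative edge costs. Suppose a cut $C$ separating $s$ from $t$ costs $\varepsilon<1$, and every other cut of $H$ costs at least $r\ge2$. Join $s$ to $t$ by a new path of $N\ge r$ unit-cost edges. Then $C$ together with any $r-1$ path edges is a minimum $r$-way cut.*

PROOF. These cuts cost $r-1+\varepsilon<r$. Take any partition into $r$ parts and consider its restriction to the vertices of $H$.

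If the restriction has one part, the path must leave that part, visit the other $r-1$ parts and return. This costs at least $r$. If the restriction is $C$, the path still visits all $r$ parts, so the total cost is at least $r-1+\varepsilon$. Otherwise some part defines a cut of $H$ other than $C$, which costs at least $r$. $\square$

PROOF OF THEOREM 1.1. Let $N=4^\ell$ be the largest power of four that is at most $n/2$. Give $H_\ell$ the three criteria of Lemma 3.1 with $M=8$. Add a path of $N$ edges from $s$ to $t$, whose edges are zero in these three criteria. The fourth criterion is one on the path and zero elsewhere. The graph is series-parallel and has at most $n$ vertices, and its coefficients have $O(n)$ bits.

For each tight selection, use the multipliers of Lemma 3.1 together with $\mu_4=1$. Lemma 3.2 applies with $r=2$ and $\varepsilon\le3/4$, and gives $N$ minimum cuts. Cuts from different selections differ on $H_\ell$. The total is at least $N\cdot5.44^{\ell-3}=\Omega(n^{2.22})$. $\square$

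Merging parallel edges makes the graph simple without changing the cost of any cut.

## 4. PROBLEM GENERALIZATIONS

**COROLLARY 4.1.** *For each fixed even $k\ge4$, graphs with $O(n)$ vertices and $k$ nonnegative criteria can have $\Omega(n^{k/2+0.22})$ minimish cuts.*

PROOF. Karger's two-color network has vertices $v_1,\dots,v_N$ besides $s$ and $t$. The first color consists of the edges $sv_j$ in increasing order of $j$. The second consists of the edges $v_jt$ in decreasing order. The $N-1$ selections $(sv_{j+1},v_jt)$ are tight.

Put $(k-4)/2$ such networks, on disjoint colors, in parallel with $H_\ell$. A selection is tight whenever it is tight in every piece, so there are $\Omega(N^{(k-4)/2+1.22})$ tight selections. Apply Lemma 3.1 with $M=4k$, and use the last criterion for the path of Lemma 3.2. $\square$

With one criterion and fixed $r$ there are $O(n^r)$ minimum $r$-way cuts [GHLL20]. Four criteria exceed this as well.

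**COROLLARY 4.2.** *For each fixed $r\ge2$, graphs with $O(n)$ vertices and four nonnegative criteria can have $\Omega(n^{r+0.22})$ minimish $r$-way cuts.*

PROOF. Take $M=4r$ in the proof of Theorem 1.1. Lemma 3.2 gives $\binom N{r-1}$ cuts for each tight selection. $\square$

For the remaining counts we replace the path with a cycle.

**LEMMA 4.3.** *Let $H$ have nonnegative edge costs. Suppose a cut $C$ separating $s$ from $t$ costs $\varepsilon$, and every other cut of $H$ costs at least $2$. Join $s$ to $t$ by two new paths of $N$ unit-cost edges. Then each of the $N^2$ cuts formed by $C$ and one edge from each path costs at most $1+\varepsilon/2$ times the minimum.*

PROOF. These cuts cost $2+\varepsilon$. A cut that splits the new cycle costs at least $2$. Any other cut induces a cut of $H$ that keeps $s$ and $t$ together, so it also costs at least $2$. $\square$

For $\alpha<3/2$, one criterion allows only $O(n^2)$ cuts within a factor $\alpha$ of the minimum [Kar00].

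**COROLLARY 4.4.** *For every $\alpha>1$, a graph with $O(n)$ vertices and four nonnegative criteria can have $\Omega(n^{3.22})$ cuts that are each within a factor $\alpha$ of the minimum at some $\mu>0$.*

PROOF. Apply Lemma 3.1 to $H_\ell$ with $M\ge\max\{2,\,3/(\alpha-1)\}$. Then apply Lemma 4.3, using the fourth criterion for the cycle. $\square$

Aissi et al. allow negative criteria, provided that the combined edge costs are nonnegative and the minimum cut is positive. In their model we can make $\varepsilon$ exactly zero.

**COROLLARY 4.5.** *In that model, graphs with $O(n)$ vertices and three integer criteria of magnitude $O(n^2)$ can have $n^3$ minimish cuts.*

PROOF. Let $H$ be a path from $s$ to $t$ whose $j$th edge, for $1\le j\le n$, has criteria $(2j^2,-4j,2)$. Add the two paths of Lemma 4.3 with $N=n$ and criteria $(1,0,0)$. At $\mu=(1,i,i^2)$ the $j$th edge of $H$ costs $2(j-i)^2$. So for each $1\le i\le n$ the lemma applies with $\varepsilon=0$, and with $C$ consisting of the $i$th edge. $\square$

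## 5. NONLINEAR PARAMETRIZATIONS

Suppose each cost is a polynomial of degree at most $k$ in one variable $\xi>0$, with nonnegative coefficients. Karger shows that a trial of the Contraction Algorithm passes through $O(kn)$ spanning trees as $\xi$ varies. He deduces that there are $O(kn^3)$ minimish cuts [Kar16, Theorem 6.1].

His proof also covers cuts within a factor $\alpha\le1+1/\log_2 n$ of the minimum. Such a cut survives contraction to three vertices with probability $\Omega(n^{-2\alpha})=\Omega(n^{-2})$ [KS96], and each tree then offers three candidate cuts. In this form his bound is tight.

**THEOREM 5.1.** *Let $2\le k\le n$ and $\alpha>1$. There is a graph with $O(n)$ vertices and polynomial costs as above that has $\Omega(kn^3)$ cuts, each within a factor $\alpha$ of the minimum at some $\xi>0$.*

PROOF. Let $H$ have vertices $v_0,\dots,v_{n-1}$, indexed modulo $n$, each adjacent to $s$ and to $t$. Add two paths of $n$ edges from $s$ to $t$. Write $\xi=M^\theta$ for a large $M$, and put $L=10n$ and $g=\lfloor(k+1)/3\rfloor$. For $0\le h<g$ and $0\le i<n$ define

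$$f_h=(3h+1)\theta-\tfrac32Lh^2,\qquad d_{h,i}=\theta-hL-i-\tfrac12.$$

Every path edge costs $\sum_hM^{f_h}$. For each $h$ and $i$, add $M^{f_h+d_{h,i}}$ to the cost of $sv_{h+i}$, and add $M^{f_h-d_{h,i}}$ to the cost of $v_{h+i}t$. Each term is a positive multiple of $\xi^{3h}$, $\xi^{3h+1}$ or $\xi^{3h+2}$, so all degrees are at most $k$.

Fix $h$ and $1\le j<n$, and take $\theta=hL+j$. For $h'=h+\delta$ with $\delta\ne0$,

$$f_{h'}-f_h+|d_{h',i}|\ \le\ 3\delta j-\tfrac32L\delta^2+|\delta|L+n\ \le\ -n.$$

All terms indexed by $h'\ne h$ are therefore $o(M^{f_h})$ as $M\to\infty$. Also $d_{h,i}\ge1/2$ for $i<j$, and $d_{h,i}\le-1/2$ for $i\ge j$.

Rescale so that path edges cost one. The cut of $H$ with side $\{s,v_h,\dots,v_{h+j-1}\}$ then has cost tending to zero, and every other cut of $H$ has cost tending to infinity. These $g(n-1)$ sides are distinct. For large $M$, Lemma 4.3 gives $n^2$ cuts within a factor $\alpha$ for each of them. $\square$

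## 6. THE COST OF INTERLEAVING

Given two permutations, Karger computes the cost vectors of all their interleaving cuts in $\tilde O(n\sqrt m)$ time, and he asks for a faster routine [Kar16, Sections 7.2 and 9]. His routine forms these vectors by merging parallel edges, so it only adds coefficients. We model such a computation as an *addition circuit*: the inputs are the edge coefficients, treated as indeterminates, and each gate adds two earlier values.

**THEOREM 6.1.** *For $n\le m\le n^2$ there is a two-color network with $O(n)$ vertices and $O(m)$ edges such that every addition circuit computing the costs of all its interleaving cuts has $\Omega(n\sqrt m/\log^3n)$ gates.*

PROOF. Assume $n$ is large. Put $r=\lceil\sqrt m\rceil$, $q=\lceil n/r\rceil\le r$ and $K=\lceil\log_2(qr^2)\rceil+1$.

*Choosing the cuts.* Take a clique on $r$ vertices and independent uniformly random vertex subsets $X_1,\dots,X_q$. The edges of a forest cross a random subset independently, each with probability $1/2$. So the probability that some $K$ of these cuts all contain some $K$-edge forest is at most $(qr^2)^K2^{-K^2}\le2^{-K}$. Any $K^2$ edges of a simple graph contain a $K$-edge forest. Combining this with a Chernoff bound on $|X_j|$, we can fix the subsets so that

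1. each cut contains at least $3r^2/16$ clique edges, and
2. no $K$ of the cuts have $K^2$ clique edges in common.

*Realizing them.* For each clique vertex $v$ and each $1\le j\le q$, add a vertex $z_{v,j}$. Join it to $v$ in the first color. In the second color, join it to $s$ if $v\in X_j$ and to $t$ otherwise. Order the first color by increasing $j$ and put the clique edges at its end. Order the second color by decreasing $j$.

Contract the first-color edges of index at most $j$ and the second-color edges of index at least $j$. This leaves exactly two components, and they split the clique along $X_j$. The network has $O(rq)=O(n)$ vertices and $O(r^2+rq)=O(m)$ edges.

*Counting gates.* We use Nechiporuk's argument [Nec69]. Set all inputs except the clique edges to zero, and remove the gates that become trivial. The output for $X_j$ has coefficients in $\{0,1\}$ and nothing can cancel, so the gates feeding it form a tree.

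Call a gate *large* if it sums at least $K^2$ inputs. By (1) the root of the tree is large. Those operands of its large gates that are not themselves large partition the inputs of the tree. So the tree has at least $3r^2/(32K^2)$ large gates. By (2), each large gate belongs to fewer than $K$ of the $q$ trees. The circuit therefore has at least $3qr^2/(32K^3)=\Omega(n\sqrt m/\log^3n)$ gates. $\square$

Theorem 6.1 concerns one pair of permutations. It does not rule out a speedup that uses subtraction or multiplication, shares work between trials, or avoids evaluating some candidates.

## 7. DISCUSSION AND OPEN PROBLEMS

We do not claim that $2.22$ is the right exponent. Section 3 turns any family of three-color networks with $O(n)$ vertices and $n^\beta$ tight selections into graphs with $\Omega(n^{1+\beta})$ minimish cuts. Theorem 2.1 achieves $\beta=1.22$, and Karger's interleaving count gives $\beta\le2$. Joining copies along more than two terminals may give a larger $\beta$.

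Our example does not give a superquadratic number of exact minimum cuts for two or three nonnegative criteria. It also does not improve Karger's $\Omega(n^3)$ for five. A family of four-color networks with $n^{2+\varepsilon}$ tight selections would do the latter.

Long coefficients are necessary in Theorem 1.1. Suppose the criteria are nonnegative integers bounded by $U$, and scale the minimum cut to one. Each multiplier can be capped at $2$, rounded down to a power of $1.1$, and dropped if it is below $1/(400n^2U)$. A minimum cut stays within a factor $1.2$ of the minimum under these changes. As in Karger's box argument [Kar16, Section 8.2], this leaves only $O(n^2\log^4(nU))$ minimish cuts. Any polynomial gain thus requires $n^{\Omega(1)}$ bits. We do not know the best tradeoff between the length of the coefficients and the number of cuts.
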